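\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ipq}{\mathbf{I}_{p,q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon_{n,m}}
\renewcommand{\t}{^{\top}}

\title{Nonparametric two-sample testing for random graphs of any rank,\\ down to the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

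\begin{abstract}
We observe two independent networks of different sizes and ask whether they come from the same model. For low-rank models, Agterberg, Tang and Priebe showed that a maximum mean discrepancy between spectral embeddings is consistent when degrees grow faster than $\log^4 n$, and has the classical scaling when they grow faster than $\sqrt n\log n$. We construct a statistic that estimates the aligned discrepancy with error of order $n^{-1/2}+m^{-1/2}$ at every density down to \emph{constant} average degree, provided that the eigenvalues involved lie above the Kesten--Stigum threshold. The bound is uniform over bounded graphons, with no assumption on rank, signature or eigengaps. Neither the rate nor the constant in the threshold can be improved in general. The proof rests on a polynomial filter of self-avoiding path counts, whose second moments we bound by contour integration.
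\end{abstract}

\section{Introduction}

Networks collected in neuroscience or the social sciences often have to be compared although their vertex sets have nothing in common. For Euclidean samples of sizes $n$ and $m$, the maximum mean discrepancy (MMD) gives a nonparametric comparison that resolves differences of order
\[
\eps:=n^{-1/2}+m^{-1/2};
\]
see \cite{gretton}. In a network the sample consists of the latent positions of the vertices. These are seen only through the edges, and a typical vertex may have very few edges.

Agterberg, Tang and Priebe \cite{atp}, extending \cite{tang}, studied this problem for generalized random dot product graphs with degrees of order $n\alpha_n\asymp m\beta_m$ and with $m\asymp n$. Their main theorem assumes $n\alpha_n\gg\log^4n$. It shows that, under the null hypothesis, replacing the latent positions by suitably rotated spectral embeddings changes the squared MMD statistic by $o(1/(n\alpha_n))$. The classical scale $1/n$ is reached when $n\alpha_n\gg\sqrt n\log n$. They leave open whether this scale can be reached in sparser graphs, and whether the theory extends to general graphons.

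We answer both questions with a new statistic. Our contributions are the following.
\begin{itemize}
\item We estimate the aligned MMD with error $O_\p(\eps)$ whenever the eigenvalues $\lambda$ being compared satisfy the Kesten--Stigum condition $n\alpha_n\lambda^2>\lambda_{\max}$ with a fixed margin. The degrees may stay bounded, and the sizes and densities of the two graphs need not be comparable (Theorem \ref{thm:main}).
\item The bound is uniform over bounded graphons of any rank and needs no eigengap. The alignment is part of the statistic, so no oracle rotation appears.
\item In the model of \cite{atp}, no knowledge of the eigenvalues is needed (Corollary \ref{cor:grdpg}). We also treat unknown sparsity factors, and give a version whose level holds in finite samples (Corollaries \ref{cor:sparsity} and \ref{cor:perm}).
\item We show that the rate and the threshold are optimal (Proposition \ref{prop:lower}).
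\end{itemize}

Apart from \cite{atp}, the closest work is that of Abbe, Li and Sly \cite{als}. They estimate the part of a graphon above the Kesten--Stigum threshold at bounded degree. Their theorem gives consistency without a rate, and it assumes simple eigenvalues and equal expected degrees. Section \ref{sec:previous} gives a fuller comparison.

Section \ref{sec:prelim} describes the model. Section \ref{sec:main} contains the results and the construction of the statistic. Section \ref{sec:examples} works out two examples, and Section \ref{sec:discussion} discusses limitations. All proofs are in Appendix \ref{sec:proofs}.

\medskip\noindent\textbf{Notation:} Matrices are bold. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The diagonal matrix $\ipq$ has $p$ entries $1$ followed by $q$ entries $-1$, and $\mathbb O(p,q)$ is the group that preserves it. Elements of $\mathbb O(p)\times\mathbb O(q)$ are called block-orthogonal. The imaginary unit is $\ii$.

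\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{graphon bounded by $M$} is a symmetric measurable function $w:\Omega^2\to[0,M]$, where $(\Omega,\pi)$ is a probability space. Let $\alpha\in(0,1]$ satisfy $\alpha w\le1$. We write $\mb A\sim G(w,n,\alpha)$ if $\mb A$ is symmetric with zero diagonal and, given i.i.d.\ labels $\xi_1,\dots,\xi_n\sim\pi$, the entries $\mb A_{ij}$, $i<j$, are independent Bernoulli variables with means $\alpha w(\xi_i,\xi_j)$. We write $w_1\simeq w_2$ if $G(w_1,n,\alpha)=G(w_2,n,\alpha)$ whenever both are defined.
\end{definition}

We observe independent graphs $\mb A^{(1)}\sim G(w_1,n,\alpha_n)$ and $\mb A^{(2)}\sim G(w_2,m,\beta_m)$ and test
\[
H_0:w_1\simeq w_2\qquad\text{against}\qquad H_A:w_1\not\simeq w_2 .
\]
As in \cite{atp}, the sparsity factors are at first taken to be known.

Let $T_w$ be the operator on $L^2(\pi)$ with kernel $w$. Its squared eigenvalues sum to at most $M^2$, so at most $M^2/s^2$ eigenvalues exceed $s$ in modulus. We choose the version of a unit eigenfunction for which $u=\lambda^{-1}T_wu$ holds at every point. Then $|u|\le M/|\lambda|$.

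\begin{definition}
For $0<s<\|T_w\|$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of modulus greater than $s$, with the $p$ positive ones listed before the $q$ negative ones. Let $u=(u_1,\dots,u_d)\t$ collect orthonormal eigenfunctions and let $\mb\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The \emph{latent position at level $s$} and its characteristic function are
\[
X^s(x):=|\mb\Lambda|^{1/2}u(x),\qquad \varphi_w^s(t):=\int e^{\ii t\t X^s(x)}\,\pi(dx).
\]
We call $(p,q)$ the signature of $\varphi_w^s$.
\end{definition}

The law of $X^s$ is a truncated graph root distribution in the sense of \cite{lei}. It is determined up to a block-orthogonal matrix.

The \emph{generalized random dot product graph} (GRDPG) of \cite{rubin} is the case in which $\pi=F$ is a compactly supported law on $\R^d$ with $\E XX\t$ nonsingular, and $w(x,y)=x\t\ipq y\in[0,1]$. The nonzero eigenvalues of $T_w$ are then those of $\E(XX\t)\ipq$. We denote their largest and smallest moduli by $\lambda_{\max}(F)$ and $\lambda_{\min}(F)$. The null hypothesis $F_X\simeq F_Y$ of \cite{atp} says that some element of $\mathbb O(p,q)$ carries $F_X$ to $F_Y$.

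\subsection{A Kernel Discrepancy}

In each dimension $d$, take a radial kernel $\kappa(x,y)=\int e^{\ii t\t(x-y)}\eta_d(dt)$, where $\eta_d$ is an orthogonally invariant measure of mass at most one. The MMD between two laws is the $L^2(\eta_d)$ distance between their characteristic functions \cite{sri}. For functions $\varphi,\psi$ on $\R^d$ that carry the same signature, put
\[
\rho(\varphi,\psi):=\min\Big\{2,\ \inf_{\mb W\in\mathbb O(p)\times\mathbb O(q)}\|\varphi(\mb W\,\cdot)-\psi\|_{L^2(\eta_d)}\Big\}.
\]
Put $\rho=2$ if the signatures differ. This is a pseudometric. Our target is the aligned MMD
\[
D_s:=\rho(\varphi^s_{w_1},\varphi^s_{w_2}).
\]

\begin{assumption}\label{a:kernel}
Each $\eta_d$ is a probability measure with a density, and $\int e^{a\|t\|^2}\eta_d(dt)<\infty$ for all $a>0$.
\end{assumption}

For example, the density proportional to $e^{-\|t\|^4}$ gives a smooth, radial and characteristic kernel, as required in \cite{atp}. Gaussian and rougher kernels are treated in Section \ref{sec:interp}.

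\begin{proposition}\label{prop:id}
Suppose Assumption \ref{a:kernel} holds and $w_1,w_2$ are nonzero bounded graphons.
\begin{enumerate}
\item[(i)] If $w_1\simeq w_2$, then $D_s=0$ for all $s$. Otherwise $D_s>0$ for all sufficiently small $s$.
\item[(ii)] For two GRDPGs, $D_s$ takes a single value $D(F_X,F_Y)$ for all $s<\min\{\lambda_{\min}(F_X),\lambda_{\min}(F_Y)\}$. This value is zero if and only if $F_X\simeq F_Y$.
\end{enumerate}
\end{proposition}

\section{Hypothesis Testing at the Parametric Rate}\label{sec:main}

Algorithm \ref{alg} in Section \ref{sec:alg} takes one graph and an interval, and returns a function $\hat\varphi$ together with a signature. Our statistic is built from it as follows. Fix $0<\tau<\sigma\le M$, and divide the \emph{window} $(\tau,\sigma)$ into $J:=4\lceil M^2/\tau^2\rceil+1$ open intervals of equal length. Let $\hat\varphi_j^{(1)}$ and $\hat\varphi_j^{(2)}$ be the outputs for the two graphs and the $j$th interval. Define
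\[
\hat D:=\operatorname*{median}_{1\le j\le J}\ \rho\big(\hat\varphi_j^{(1)},\hat\varphi_j^{(2)}\big),\qquad
\underline D:=\min_{\tau\le s<\sigma}D_s,\qquad \overline D:=\max_{\tau\le s<\sigma}D_s .
\]
If no eigenvalue of either graphon has modulus in the window, then $\underline D=\overline D=D_\tau$.

\begin{assumption}\label{a:ks}
Both graphons are bounded by $M$, and
\[
\sigma\le\|T_{w_1}\|\le n\alpha_n\tau^2,\qquad \sigma\le\|T_{w_2}\|\le m\beta_m\tau^2 .
\]
\end{assumption}

In words, the window lies between the \emph{Kesten--Stigum threshold} $(\|T_w\|/(n\alpha))^{1/2}$ and the top of the spectrum. It may start exactly at the threshold and may be arbitrarily narrow. The quantities $n\alpha_n$ and $m\beta_m$ may be constant.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:kernel} and \ref{a:ks} hold, and let $\gamma\in(0,1)$. There is a constant $C$, depending only on $\tau,\sigma,M,\gamma$ and the kernel, such that with probability at least $1-\gamma$,
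\[
\underline D-C\eps\ \le\ \hat D\ \le\ \overline D+C\eps .
\]
In particular, $\min(n,m)\,\hat D^2=O_\p(1)$ uniformly under the null hypothesis. The test that rejects when $\hat D>C\eps$ has level $\gamma$, and it has power at least $1-\gamma$ whenever $\underline D>2C\eps$.
\end{theorem}

The graphons may depend on $n$ and $m$, so local alternatives are covered. The theorem follows from a bound for a single graph, which shows the role of the kernel explicitly.

\begin{theorem}\label{thm:one}
Let $\mb A\sim G(w,n,\alpha)$, where $w$ is bounded by $M$ and $\sigma\le\|T_w\|\le n\alpha\tau^2$. Suppose that no eigenvalue of $T_w$ has modulus in $(\tau,\sigma)$. For $\gamma\in(0,1)$ there is $C=C(\tau,\sigma,M,\gamma)$ such that the following holds for $n\ge C$, with probability at least $1-\gamma$. Algorithm \ref{alg} with the interval $(\tau,\sigma)$ returns the signature of $\varphi_w^\tau$, and
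\begin{equation}\label{eq:one}
\rho(\hat\varphi,\varphi_w^\tau)^2\le\frac Cn\int(1+\|t\|^2)\exp\Big(\frac{C\|t\|^2}{n\alpha}\Big)\,\eta_d(dt).
\end{equation}
\end{theorem}

In the setting of \cite{atp} the dimension is known, and the window can then be chosen from the data.

\begin{corollary}\label{cor:grdpg}
Suppose Assumption \ref{a:kernel} holds and the graphs are GRDPGs with fixed laws $F_X,F_Y$ on $\R^d$ such that
\begin{equation}\label{eq:ks}
\liminf_{n\to\infty}\frac{n\alpha_n\lambda_{\min}(F_X)^2}{\lambda_{\max}(F_X)}>1,\qquad
\liminf_{m\to\infty}\frac{m\beta_m\lambda_{\min}(F_Y)^2}{\lambda_{\max}(F_Y)}>1 .
\end{equation}
There is a statistic $\tilde D$, computed from the graphs, $d$, $\alpha_n$, $\beta_m$ and the kernel alone, with
\[
\tilde D=D(F_X,F_Y)+O_\p(\eps).
\]
Hence, if $\eps\ll c_{n,m}\ll1$, rejecting when $\tilde D>c_{n,m}$ is a consistent test of $F_X\simeq F_Y$.
\end{corollary}

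Unknown sparsity factors are identifiable only after a normalization, as in \cite[Corollary 3.4]{atp}.

\begin{corollary}\label{cor:sparsity}
If $\iint w_1=\iint w_2=1$, then Theorem \ref{thm:main} also holds for a statistic that does not use $\alpha_n$ or $\beta_m$.
\end{corollary}

The constant in Theorem \ref{thm:main} can be avoided by splitting the vertices and permuting the pieces, a device also used by Dan \cite{dan}. Fix $b\ge2$, and let $n_0=\lfloor\min(n,m)/b\rfloor$ and $\alpha_0=\min(\alpha_n,\beta_m)$. Take $b$ disjoint induced subgraphs on $n_0$ vertices from each network. Delete edges independently so that all have sparsity factor $\alpha_0$, run the algorithm on each, and compute $\hat D$ for every pair. Reject if every value between the networks exceeds every value within a network.

\begin{corollary}\label{cor:perm}
Suppose Assumption \ref{a:kernel} holds.
\begin{enumerate}
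\item[(i)] Whenever $w_1\simeq w_2$, this test rejects with probability at most $2/\binom{2b}{b}$, which is $1/35$ for $b=4$.
\item[(ii)] If Assumption \ref{a:ks} holds with $n_0\alpha_0$ in place of $n\alpha_n$ and $m\beta_m$, and $\underline D/\eps\to\infty$, then its power tends to one.
\item[(iii)] For each $\gamma$, one combination of such tests has level $\gamma$ for all bounded graphons and all $n,m$, and is consistent against every fixed nonzero bounded pair $w_1\not\simeq w_2$ when $\min(n,m)\,\alpha_0\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Interpretation}\label{sec:interp}

The square $\hat D^2$ plays the role of the statistic $U_{n,m}$ in \cite{atp}. Condition \eqref{eq:ks} replaces both their condition $n\alpha_n\gg\log^4n$ for consistency and their condition $n\alpha_n\gg\sqrt n\log n$ for the scaling by $n+m$. It holds for all $F_X$ and $F_Y$ as soon as the degrees diverge, however slowly. The next result shows that the threshold and the rate are both optimal.

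\begin{proposition}\label{prop:lower}
Suppose Assumption \ref{a:kernel} holds.
\begin{enumerate}
\item[(i)] Let $m=n$ and $n\alpha_n=m\beta_m=a>1$, and let $0<\tau<\sigma<a^{-1/2}$. There are graphons $w_1,w_2$ of rank two, bounded by $2$, with $\|T_{w_i}\|=1$ and $\underline D>0$, that have the following property. Every sequence of tests whose power at $(w_1,w_2)$ tends to one has type I error tending to one at $(w_1,w_1)$.
\item[(ii)] Let $n\le m$ and $\sigma\le1/4$. There are $c>0$ and graphons $w_\theta\le1$ of rank one, $0\le\theta\le1/4$, such that the pair $(w_\theta,w_0)$ has $\underline D\ge c\theta$. For all sparsity factors, the error probabilities of any test at $(w_0,w_0)$ and $(w_\theta,w_0)$ sum to at least $1-\theta\sqrt{2n}$.
\end{enumerate}
\end{proposition}

In (i), the ratio $n\alpha_n\tau^2/\|T_{w_i}\|$ can be any number in $(0,1)$. So Theorem \ref{thm:main} becomes false if the upper bounds on $\|T_{w_i}\|$ in Assumption \ref{a:ks} are relaxed by any constant factor. This is a worst-case statement. Particular pairs, such as those with different degree distributions, can be told apart below the threshold.

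The proof of Theorem \ref{thm:main} needs the tail condition in Assumption \ref{a:kernel} only to bound the integral in \eqref{eq:one}. It therefore covers a Gaussian kernel once $\Delta_*:=\min(n\alpha_n,m\beta_m)$ exceeds a constant depending on $\tau,\sigma,M,\gamma$ and the bandwidth. For any twice continuously differentiable kernel of our form, $\eta_d$ has a finite second moment. Restricting $\eta_d$ to $\{\|t\|^2\le\Delta_*\}$ then keeps the integral bounded. It changes $D_s^2$ by at most $4\eta_d(\|t\|^2>\Delta_*)=o(1/\Delta_*)$, and not at all under the null hypothesis.

The convergence in \cite{atp} is almost sure. In their regime, and indeed for $m\asymp n$ and $\Delta_*\gg\log n$, ours can be made so. Split each graph into $\lceil16\log n\rceil$ equal induced subgraphs, pair them off, and take the median of the resulting independent values of $\hat D$. By Theorem \ref{thm:main} with $\gamma=1/4$ and Hoeffding's inequality, the error is $O(\sqrt{\log n/n})$ with probability at least $1-n^{-2}$.

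\subsection{Estimating $\varphi_w^\tau$}\label{sec:alg}

At bounded degree we cannot expect to locate individual vertices accurately. Instead we compute weights on most of the vertices that have constant correlation with the leading eigenfunctions, and correlation of order $n^{-1/2}$ with the others. The edges of the remaining vertices then give nearly unbiased estimates of the characteristic function.

Given an interval $(\tau,\sigma)$, set
\[
\tau_j:=\tau+\tfrac j4(\sigma-\tau)\quad(j=1,2,3),\qquad \nu:=n\tau^2/\tau_1^2,\qquad \Delta:=\nu\alpha,\qquad n_1:=\lfloor(n-\nu)/3\rfloor .
\]
Let $\mathbb D_0=\{z\in\mathbb C:|z|\le\tau_2\}$, and let $\mathbb D_\pm$ be the closed discs whose diameters are the real segments $\pm[\tau_3,M+1]$. These three discs are disjoint.

\begin{lemma}\label{lem:filter}
For $n\ge2$ there is a real polynomial $f(z)=\sum_{\ell=1}^{\ell_n}c_\ell z^\ell$, with $\ell_n\le C(\tau,\sigma,M)\log n$, such that $|f|\le1/n$ on $\mathbb D_0$ and $|f-1|\le1/n$ on $\mathbb D_+\cup\mathbb D_-$.
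\end{lemma}

\begin{algo}\label{alg}
The input is $\mb A$, $\alpha$, $M$ and $(\tau,\sigma)$.
\begin{enumerate}
\item Draw $N\sim\mathrm{Poisson}(\nu)$. Let $S_1$ and $S_2$ be the first two groups of $n_1$ vertices, and let $S_0$ be the next $N$ vertices.
\item Form the symmetric matrix $\mb Z$ indexed by $S_0$, with zero diagonal and
\[
\mb Z_{ij}:=\sum_{\ell=1}^{\ell_n}\frac{c_\ell}{\Delta^\ell}\,\#\{\text{self-avoiding paths of length $\ell$ from $i$ to $j$ inside $S_0$}\}.
\]
Let the columns of $\mb V\in\R^{N\times K}$ be orthonormal eigenvectors for all eigenvalues of $\mb Z$ that are at least $1/4$. Denote the rows of $\mb V$ by $v_j\in\R^K$.
\item For $i\in S_1\cup S_2$ and $j\in S_0$, put $y_{ij}:=\mb A_{ij}v_j/(\alpha\sqrt\nu)$ and $R_i:=\sum_jy_{ij}$. Compute
\[
\hat{\mb\Sigma}:=\frac1{n_1}\sum_{i\in S_1}\sum_{j\ne j'}y_{ij}y_{ij'}\t,\qquad
\hat{\mb\Psi}:=\frac1{\alpha n_1(n_1-1)}\sum_{i\ne i'\in S_1}\mb A_{ii'}R_iR_{i'}\t .
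\]
\item Let the diagonal matrix $\mb D$ hold the eigenvalues of $\hat{\mb\Sigma}$ above $n^{-1/4}$, let $\mb E$ hold their orthonormal eigenvectors, and put $\mb G:=\mb D^{-1/2}\mb E\t$. Diagonalize $\mb G\hat{\mb\Psi}\mb G\t=\hat{\mb O}\hat{\mb\Lambda}\hat{\mb O}\t$ with the positive eigenvalues first. Put $\mb L:=|\hat{\mb\Lambda}|^{1/2}\hat{\mb O}\t\mb G$.
\item Return the signature of $\hat{\mb\Lambda}$ and the function
\[
\hat\varphi(t):=\frac1{n_1}\sum_{i\in S_2}\prod_{j\in S_0}\big(1+\ii\,t\t\mb Ly_{ij}\big).
\]
\end{enumerate}
If a step is undefined or $\hat{\mb\Lambda}$ is singular, return the signature $(1,0)$ and $\hat\varphi\equiv1$.
\end{algo}

\subsection{Relation to Previous Results}\label{sec:previous}

The tests of \cite{tang,atp} substitute estimated positions into the MMD, and their analysis uses row-wise consistency of the spectral embedding. Such consistency is now known for degrees growing faster than $\log n$ \cite{lww}, which still excludes bounded degrees. Tests based on a fixed list of subgraph counts, such as \cite{qi}, see only the alternatives that change one of those counts. Dan \cite{dan} determines how many unaligned graphs are needed to detect a planted partition that is undetectable from one graph. We have one graph per sample and a nonparametric alternative.

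Several of our ingredients come from community detection. Long path counts reach the Kesten--Stigum threshold in blockmodels \cite{massoulie,mns2}, and Hopkins and Steurer \cite{hs} showed how to obtain this from second moments of self-avoiding path counts. Abbe and Sandon \cite{as} combine walks of different lengths to cancel larger eigenvalues. The corresponding theory for the non-backtracking matrix is in \cite{blm,sm}. Our Steps 3 to 5 adapt an idea of Abbe, Li and Sly \cite{als}, who weight held-out edges and stars by non-backtracking eigenvectors in order to estimate moments of the eigenfunctions. The product in Step 5 is a generating function for such star counts.

For a graphon of infinite rank, any correlation between the weights and the discarded eigenfunctions can bias these counts at first order. It is shown in \cite{als} that this correlation tends to zero, but the rate in Theorem \ref{thm:main} calls for the bound $O(n^{-1/2})$, with no logarithmic loss. Lemma \ref{lem:paths} supplies that bound and is the main new step. Proposition \ref{prop:lower}(i) is a direct consequence of the contiguity theorem of Mossel, Neeman and Sly \cite{mns}.

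\section{Examples}\label{sec:examples}

The first simulation in \cite{atp} has three equally likely blocks, with connection probability $0.8$ between blocks and $0.4+c$ within them. The eigenvalues of $T_w$ are $(2+c)/3$ and, twice, $(c-0.4)/3$. Condition \eqref{eq:ks} says that the limiting average degree exceeds $\{(2+c)/(0.4-c)\}^2$. This equals $25$ under their null model $c=0$, and $121$ under their largest departure $c=0.2$.

For an example of infinite rank, let $\Omega$ be a circle of length one, and let $w=(2r)^{-1}\mathbf 1\{\mathrm{dist}(x,y)\le r\}$ with $r\le1/4$. The eigenvalues are $1$ and the double eigenvalues $\sin(2\pi kr)/(2\pi kr)$, $k\ge1$, so neither \cite{atp} nor \cite{als} applies. The largest double eigenvalue is the one with $k=1$. It is at least $2/\pi$ and determines $r$. Theorem \ref{thm:main} therefore separates any two such radii at every constant average degree above $\pi^2/4$.

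\section{Discussion}\label{sec:discussion}

Above the Kesten--Stigum threshold, sparsity affects only the constant in the accuracy with which two latent distributions can be compared by a smooth kernel. Our theorem concerns a new statistic and translation-invariant kernels. It makes no claim about the plug-in statistic of \cite{atp} at low degree.

Two questions remain. First, we prove that $\min(n,m)\hat D^2$ is tight under the null hypothesis, but we do not identify a limiting distribution. The calibration in Corollary \ref{cor:perm} costs a factor $b$ in the degree even for graphs of equal size and density. Second, the algorithm was designed for the proof, and we have not tested it numerically. At bounded degree the expected number of paths in Step 2 is at most $\nu\sum_{\ell\le\ell_n}(\Delta M)^\ell$, which is polynomial in $n$, and denser graphs can first be thinned to $n\alpha=M/\tau^2$. The exponent may be large, however, and a nearly linear-time version would be useful.

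\appendix
\section{Proofs of Main Results}\label{sec:proofs}

We first state three lemmas and deduce the theorems. We then prove the corollaries, the propositions and the lemmas.

The lemmas are stated under the hypotheses of Theorem \ref{thm:one}. Write $T=T_w$, and let $u,\mb\Lambda,X,\varphi$ refer to the level $\tau$. Constants $C$ depend on $\tau,\sigma,M$ and may change from line to line. We have
\begin{equation}\label{eq:basic}
\sigma\le\|T\|\le\Delta\tau_1^2,\qquad n\alpha\ge1/M,\qquad \nu\asymp n_1\asymp n,\qquad d+\sup_x\|u(x)\|\le C .
\end{equation}
We regard the observed graph as part of an infinite graph from the same model, so that $\mb Z$ is defined even if $N>n-2n_1$. For a function $g$ on $\Omega$, put $\mb g:=(g(\xi_j))_{j\in S_0}$.

\begin{lemma}\label{lem:paths}
For $n\ge C$ and measurable $g,h:\Omega\to[-1,1]$, the following hold.
\begin{enumerate}
\item[(a)] $\E\|\mb Z\|_F^2\le C$.
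\item[(b)] $\nu^{-1}\mb g\t\mb Z\mb h$ has mean $\langle g,f(T)h\rangle$ and variance at most $C/n$.
\item[(c)] If $g$ is orthogonal to $u_1,\dots,u_d$, then $\E\|\mb Z\mb g\|^2\le C$.
\end{enumerate}
\end{lemma}

Let $\mathcal F$ be generated by $N$ and by the labels and edges inside $S_0$. Let $\mb U\in\R^{N\times d}$ have rows $u(\xi_j)$, and let $g_x:=w(x,\cdot)-u(x)\t\mb\Lambda u(\cdot)$. Then
\[
\bar R(x):=\E[R_i\mid\mathcal F,\xi_i=x]=\nu^{-1/2}\sum_{j\in S_0}w(x,\xi_j)v_j=\mb Hu(x)+\delta(x),
\]
where
\[
\mb H:=\nu^{-1/2}\mb V\t\mb U\mb\Lambda,\qquad \delta(x):=\nu^{-1/2}\mb V\t\mb g_x .
\]
For $B\ge1$, define the $\mathcal F$-measurable events
\begin{align*}
\mathcal E_B&:=\Big\{N\le n-2n_1,\quad K\le B,\quad \textstyle\int\|\delta\|^2d\pi\le B/n\Big\},\\
\mathcal E_B'&:=\mathcal E_B\cap\big\{\|\mb Ha\|\ge\|a\|/B\text{ for all }a\in\R^d\big\}.
\end{align*}

\begin{lemma}\label{lem:weights}
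For each $\gamma\in(0,1)$ there is $B=B(\tau,\sigma,M,\gamma)$ such that $\p(\mathcal E'_B)\ge1-\gamma$ for $n\ge B$.
\end{lemma}

\begin{lemma}\label{lem:heldout}
Let constants depend also on $B$ and $\gamma$, and let $n\ge C$.
\begin{enumerate}
\item[(i)] On $\mathcal E_B$, we have $\E\big[\|\hat{\mb\Sigma}-\mb H\mb H\t\|_F^2+\|\hat{\mb\Psi}-\mb H\mb\Lambda\mb H\t\|_F^2\mid\mathcal F\big]\le C/n$.
\item[(ii)] On $\mathcal E_B'$, with conditional probability at least $1-\gamma$, the signature is correct and \eqref{eq:one} holds.
\end{enumerate}
Both parts remain true for an arbitrary interval and an arbitrary finite orthonormal family $u$ of eigenfunctions, provided that $n\alpha\ge1/M$ and constants may depend on $\lambda_*:=\min_l|\lambda_l|>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Apply Lemma \ref{lem:weights} and then Lemma \ref{lem:heldout}(ii), each with $\gamma/2$.
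\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\rho\le2$, we may assume that $n$ and $m$ exceed a constant. The two graphons together have at most $2M^2/\tau^2<J/2$ eigenvalues of modulus above $\tau$. So more than half of the $J$ intervals contain the modulus of no eigenvalue. Each such interval $(s,s')$ satisfies the hypotheses of Theorem \ref{thm:one} for both graphs, because $s\ge\tau$ and $s'\le\sigma$.

Apply that theorem with $\gamma/(2J)$. The integral in \eqref{eq:one} is bounded, by Assumption \ref{a:kernel} and \eqref{eq:basic}. By the triangle inequality, with probability at least $1-\gamma$,
\[
\big|\rho(\hat\varphi_j^{(1)},\hat\varphi_j^{(2)})-D_s\big|\le C\eps
\]
for all these intervals. Thus more than half of the $J$ values lie in $[\underline D-C\eps,\overline D+C\eps]$, and so does their median. Under the null hypothesis, $\overline D=0$ by Proposition \ref{prop:id}.
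\end{proof}

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:grdpg}]
We treat each graph separately and let $\tilde D$ be the $\rho$-distance between the two outputs. Take $M=1$. List the rational intervals in $(0,1)$ so that each occurs infinitely often, and run Algorithm \ref{alg} on the first $n$ of them. Accept run $j$ if $N\le n-2n_1$, $d\le K\le j$, and the $d$th largest eigenvalue of $\hat{\mb\Sigma}$ is at least $1/j$. Return the output of the first accepted run, or the default output if there is none.

Fix $\gamma$. By \eqref{eq:ks}, some listed interval has $\sigma<\lambda_{\min}$ and satisfies the hypotheses of Theorem \ref{thm:one} for all large $n$. Let $j_*$ be a sufficiently late position at which it occurs. By Lemmas \ref{lem:weights} and \ref{lem:heldout}(i), run $j_*$ is accepted with probability at least $1-\gamma$ for large $n$.

For each $j\le j_*$, use the last sentence of Lemma \ref{lem:heldout}, with $u$ consisting of all $d$ eigenfunctions. Then $\delta=0$, so acceptance implies $\mathcal E_j$. By part (i) and Weyl's inequality, outside an event of probability $o(1)$, acceptance also implies that the $d$th eigenvalue of $\mb H\mb H\t$ is at least $1/(2j)$. In that case $\mathcal E'_{2j}$ holds. By part (ii), there is $C$ such that run $j$ is accepted and has error above $Cn^{-1/2}$ with probability at most $\gamma/j_*+o(1)$. So the returned error is at most $Cn^{-1/2}$ with probability at least $1-2\gamma-o(1)$. Consistency follows from Proposition \ref{prop:id}(ii).
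\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparsity}]
It suffices to obtain error $Cn^{-1/2}$ in Theorem \ref{thm:one} without using $\alpha$. Choose $\tau<\tau'<\sigma'<\sigma$ and $c>0$ with $(1-c)\tau'^2>\tau^2$. Reserve $\lfloor cn\rfloor$ vertices, and let $\hat\alpha$ be the edge density among them. Then $\hat\alpha/\alpha$ has mean one. Since vertex-disjoint edges are independent, its variance is at most $C(n^{-2}\alpha^{-1}+n^{-1})\le C/n$. So $\theta:=\alpha/\hat\alpha=1+O(n^{-1/2})$ with probability at least $1-\gamma/2$.

Given $\hat\alpha$, the graph on the other $n'\ge(1-c)n$ vertices has law $G(\theta w,n',\hat\alpha)$. For $\theta$ close to one, it satisfies the hypotheses of Theorem \ref{thm:one} with $(\tau',\sigma',2M)$. Its latent position at level $\tau'$ is $\theta^{1/2}X^\tau$, whose characteristic function is within $C\|t\|n^{-1/2}$ of $\varphi_w^\tau(t)$. Apply Theorem \ref{thm:one} to this graph.
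\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:perm}]
(i) Call a partition of the $2b$ subgraphs into two groups of size $b$ \emph{separating} if all values between groups exceed all values within groups. Given two different partitions, each keeps together some pair that the other splits. So at most one of the $\frac12\binom{2b}{b}$ partitions is separating. Under the null hypothesis the subgraphs are i.i.d., so every partition is equally likely to be separating.

(ii) By Theorem \ref{thm:main}, the finitely many values within a network are $O_\p(\eps)$, and those between the networks are at least $\underline D-O_\p(\eps)$.

(iii) List the rational triples $(\tau,\sigma,M)$. Use $b_j$ subgraphs for the $j$th triple, where $\sum_j2/\binom{2b_j}{b_j}\le\gamma$. Reject if any test with $b_j\le\min(n,m)$ rejects. The level follows from (i). For a fixed alternative, Proposition \ref{prop:id}(i) gives a triple with $M$ large, $\sigma$ small and $\underline D>0$. Part (ii) applies to that triple.
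\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition \ref{prop:id}]
(i) Suppose $w_1\simeq w_2$. Given $s$, choose $s'>s$ so that no eigenvalue of either graphon has modulus in $(s,s')$. Fix a small $\alpha$ and let $n\to\infty$. The output of Algorithm \ref{alg} has the same law under both graphons. By Theorem \ref{thm:one}, it converges in probability to both $\varphi^s_{w_1}$ and $\varphi^s_{w_2}$. Hence $D_s=0$.

Conversely, suppose $D_s=0$. The infimum over $\mb W$ is attained, by compactness. Characteristic functions of bounded vectors are real analytic, so two that agree on a set of positive Lebesgue measure agree everywhere. Thus the two laws of $X^s$ agree up to a block-orthogonal matrix. The array $(X^s(\xi_i)\t\ipq X^s(\xi_j))_{i<j\le n}$ then has the same law under both graphons. As $s\to0$, it converges in $L^2$ to $(w(\xi_i,\xi_j))_{i<j\le n}$. So $D_s=0$ along a sequence $s\to0$ implies $w_1\simeq w_2$.

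(ii) For such $s$, all $d$ nonzero eigenvalues are retained and the eigenfunctions are linear. So $X^s(x)=\mb Qx$ for some matrix $\mb Q$. The spectral expansion of $w$ and the nonsingularity of $\E XX\t$ give $\mb Q\t\ipq\mb Q=\ipq$. By the previous paragraph, $D_s=0$ implies $F_X\simeq F_Y$. In turn, $F_X\simeq F_Y$ implies $w_1\simeq w_2$, and hence $D_s=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) Let $\pi$ be uniform on $\{-1,1\}$ and $w_i(x,y)=1+\theta_ixy$, where $\sigma<\theta_1<\theta_2<a^{-1/2}$. The eigenvalues are $1$ and $\theta_i$. Throughout the window $\|X^s\|^2=1+\theta_i$, so $\underline D>0$.

Mossel, Neeman and Sly \cite{mns} proved the following. The blockmodel with two uniform labels and edge probabilities $a_+/n$ within blocks and $a_-/n$ between blocks is mutually contiguous with the Erd\H{o}s--R\'enyi graph of edge probability $(a_++a_-)/(2n)$, provided $(a_+-a_-)^2<2(a_++a_-)$. Here $a_\pm=a(1\pm\theta_i)$, and the condition reads $a\theta_i^2<1$. Our two graph laws are therefore mutually contiguous.

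Consider the probability of acceptance given the second graph, with the first graph drawn from $w_1$. If it tends to zero in probability when the second graph is drawn from $w_2$, then by contiguity it does so when the second graph is drawn from $w_1$.

(ii) Let $w_\theta(x,y)=xy$ on $\{1,\frac12\}$, with masses $\frac12+\theta$ and $\frac12-\theta$. The eigenvalue exceeds $1/4$ and $X^s(x)=\pm x$. Whatever the signs, the real parts of the two characteristic functions differ by $\theta(\cos t-\cos(t/2))$. So $\underline D\ge c\theta$. The Kullback--Leibler divergence between the two laws of $(\xi_1,\dots,\xi_n)$ is at most $4n\theta^2$. Given these labels, the data have the same law under both hypotheses. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of the Path Estimates (Lemma \ref{lem:paths})}

Set $c_\ell=0$ for $\ell=0$ and for $\ell>\ell_n$. Give a directed self-avoiding path $P$ of length $\ell$ in the complete graph on $S_0$ the weight $\mathrm{wt}(P)=c_\ell\Delta^{-\ell}\prod_{ij\in P}\mb A_{ij}$. Each of $\E\|\mb Z\|_F^2$, $\E(\mb g\t\mb Z\mb h)^2$ and $\E\|\mb Z\mb g\|^2$ has the form
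\[
\E\sum_{(P,P')}\mathrm{wt}(P)\,\mathrm{wt}(P')\,\chi ,
\]
where $\chi$ is a function of the labels of the endpoints and $|\chi|\le1$. In (a) the two paths have the same first vertex and the same last vertex. In (b) they are unrestricted. In (c) they have the same first vertex.

\medskip\noindent\emph{Step 1: Patterns.}
The \emph{pattern} of $(P,P')$ is its class under relabelling of the vertices. The common vertices and common edges of $P$ and $P'$ form a graph with some number $r$ of components. Each component is a subpath of both paths, possibly a single vertex. We call these the \emph{shared stretches}. They cut each path into $r+1$ \emph{private stretches}, of which only the first and last can have length zero. An interior vertex of a stretch lies on no other stretch.

Let the paths have lengths $\ell$ and $\ell'$, and let the shared stretches have total length $k$. The union has $v=\ell+\ell'+2-k-r$ vertices and $\ell+\ell'-k$ edges. The expected number of pairs with a given pattern is $\E N(N-1)\cdots(N-v+1)=\nu^v$. Let $w_a$ be the kernel of $T^a$. Using $\mb A_{ij}^2=\mb A_{ij}$ and integrating out the interior labels of the stretches, we find that the pattern contributes exactly
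\begin{equation}\label{eq:pattern}
\nu^{2-r}\,c_\ell c_{\ell'}\,\Delta^{-k}\int\chi\prod_{\text{stretches}}w_a(x,y).
\end{equation}
Here $a$ is the length of a stretch and $x,y$ are the labels of its ends. Stretches of length zero are omitted from the product. The integral is over the labels of all ends of stretches, with respect to the product of copies of $\pi$.

\medskip\noindent\emph{Step 2: Shapes.}
Let $r\ge1$, and number and orient the shared stretches along $P$. A pattern is determined by the order and the directions in which $P'$ visits them, together with the lengths of all $3r+2$ stretches. Its \emph{shape} is the same information with each length $a$ replaced by $\min(a,2)$. There are at most $r!\,2^r3^{3r+2}$ shapes.

Call a stretch \emph{long} if its length is at least two. Changing the length of a long stretch to any other value at least two creates no coincidence of vertices or edges. So the patterns of a shape that occurs are obtained by letting the long lengths range independently over $\{2,3,\dots\}$. The endpoint restrictions in (a) and (c), and the function $\chi$, depend only on the shape.

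\medskip\noindent\emph{Step 3: Summing over one shape.}
We must keep the cancellation among the $c_\ell$, so we sum \eqref{eq:pattern} before taking absolute values. Insert
\[
c_\ell=\frac1{2\pi\ii}\oint_{|z|=M+2}f(z)z^{-\ell}\,\frac{dz}z
\]
and the same formula for $c_{\ell'}$ in a variable $z'$. The factor $z^{-\ell}z'^{-\ell'}\Delta^{-k}$ is a product of one factor $\zeta^{-a}$ for each stretch, where
\[
\zeta=\begin{cases}z&\text{for a private stretch of }P,\\ z'&\text{for a private stretch of }P',\\ \Delta zz'&\text{for a shared stretch.}\end{cases}
\]
In each case $|\zeta|>\|T\|$, by \eqref{eq:basic}. For $a\ge2$ we have $w_a(x,y)=\langle w(x,\cdot),T^{a-2}w(y,\cdot)\rangle$. So the sum over the length of a long stretch converges absolutely and uniformly to
\[
\mathcal R_\zeta(x,y):=\zeta^{-1}\int w(x,\cdot)\,(\zeta-T)^{-1}w(y,\cdot)\,d\pi .
\]
This expression is holomorphic for nonzero $\zeta$ outside the spectrum of $T$. Since $T$ is self-adjoint,
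\begin{equation}\label{eq:res}
|\mathcal R_\zeta(x,y)|\le\frac{M^2}{|\zeta|\,\mathrm{dist}(\zeta,\mathrm{spec}\,T)} .
\end{equation}
The shape therefore contributes
\begin{equation}\label{eq:shape}
\frac{\nu^{2-r}}{(2\pi\ii)^2}\oint\oint f(z)f(z')\,I(z,z')\,\frac{dz}z\frac{dz'}{z'} .
\end{equation}
Here $I(z,z')$ is the integral of $\chi$ times a factor $w(x,y)/\zeta$ for each stretch of length one and a factor $\mathcal R_\zeta(x,y)$ for each long stretch.

Let $\mathcal U:=\{|z|>\tau_1\}\setminus([-M,-\sigma]\cup[\sigma,M])$. This set does not meet the spectrum. For $z,z'\in\mathcal U$ we also have
\[
|\Delta zz'|>\Delta\tau_1^2\ge\|T\| ,
\]
by the Kesten--Stigum condition. Hence $I$ is holomorphic on $\mathcal U\times\mathcal U$. Let $\Gamma\subset\mathcal U$ be the union of the positively oriented boundaries of $\mathbb D_0$, $\mathbb D_+$ and $\mathbb D_-$. Both $\Gamma$ and the circle $|z|=M+2$ wind once around every point of $\mathbb C\setminus\mathcal U$. By Cauchy's theorem, applied in one variable at a time, both contours in \eqref{eq:shape} may be replaced by $\Gamma$.

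On $\Gamma$ we have $|f|\le2$. Points of $\Gamma$ have modulus at least $\tau_2$ and distance at least $1/C$ from the spectrum. For $z,z'\in\Gamma$ we have $|\Delta zz'|\ge(\tau_2/\tau_1)^2\|T\|$. As $\|T\|\ge\sigma$, the point $\Delta zz'$ is also at distance at least $1/C$ from zero and from the spectrum. By \eqref{eq:res}, each of the at most $3r+2$ factors in $I$ is bounded by $C$. So \eqref{eq:shape} is at most $C^r\nu^{2-r}$ in absolute value.

Patterns with $r>\ell_n+1$ have $\ell>\ell_n$ and contribute nothing. For $r_0\in\{1,2\}$, the total contribution of the patterns with $r\ge r_0$ is therefore at most
\begin{equation}\label{eq:tail}
\sum_{r=r_0}^{\ell_n+1}r!\,C^r\nu^{2-r}\le C\nu^{2-r_0}
\end{equation}
in absolute value. The last step holds because the ratio of consecutive terms is $O(\log n/n)$.

\medskip\noindent\emph{Step 4: The remaining patterns.}
For (b), the counting in Step 1 applied to a single path gives $\E\,\mb g\t\mb Z\mb h=\nu\langle g,f(T)h\rangle$. The patterns with $r=0$ contribute exactly the square of this mean. By \eqref{eq:tail} with $r_0=1$, the variance of $\mb g\t\mb Z\mb h$ is at most $C\nu$.

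In (a) and (c) the paths intersect, and \eqref{eq:tail} with $r_0=2$ leaves only $r=1$. Cauchy's estimate on $\mathbb D_0$ gives $|c_\ell|\le n^{-1}\tau_2^{-\ell}$. In (a), $r=1$ forces $P=P'$. These patterns contribute
\[
\nu\sum_\ell c_\ell^2\Delta^{-\ell}\langle1,T^\ell1\rangle\le\frac\nu{n^2}\sum_\ell(\tau_1/\tau_2)^{2\ell}\le C .
\]
In (c), $r=1$ means that the paths share an initial stretch of length $k\ge0$ and then continue disjointly for $a\ge0$ and $b\ge0$ steps. We have $\|T^k1\|_\infty\le(M/\sigma)\|T\|^k$. The orthogonality assumption gives $\|T^ag\|_{L^2}\le\tau^a$. So the contribution of these patterns satisfies
\[
\Big|\nu\sum_{k,a,b}c_{k+a}c_{k+b}\Delta^{-k}\int(T^k1)(T^ag)(T^bg)\,d\pi\Big|
\le\frac{C\nu}{n^2}\sum_{k,a,b}\Big(\frac{\tau_1}{\tau_2}\Big)^{2k}\Big(\frac\tau{\tau_2}\Big)^{a+b}\le C .
\]
This proves the lemma. \qed

\subsection{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
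The union of the three discs has connected complement. By Runge's theorem, some polynomial is within $1/20$ of $0$ on $\mathbb D_0$ and within $1/20$ of $1$ on $\mathbb D_\pm$. The discs are symmetric about the real axis, so we may replace its coefficients by their real parts. Subtracting the constant term gives a real polynomial $h$, independent of $n$, with $h(0)=0$ and error at most $1/10$.

We now use the standard majority amplification. For odd $k$, put $f=\sum_{j>k/2}\binom kjh^j(1-h)^{k-j}$. On $\mathbb D_0$ we have $|f|\le2^k(0.11)^{k/2}\le(2/3)^k$. The same bound holds for $1-f=\sum_{j<k/2}\binom kjh^j(1-h)^{k-j}$ on $\mathbb D_\pm$. Take the least odd $k$ with $(2/3)^k\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Since $n-2n_1-\nu\ge(n-\nu)/3$, Chebyshev's inequality gives $\p(N>n-2n_1)\le C/n$. The definition of $\mb V$ gives $K\le16\|\mb Z\|_F^2$ and $\|\mb V\t\mb x\|\le4\|\mb Z\mb x\|$ for all $\mb x$. Each $g_x$ is bounded by $C$ and is orthogonal to $u_1,\dots,u_d$. By Lemma \ref{lem:paths}(a),(c) and Fubini's theorem,
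\[
\E\|\mb Z\|_F^2\le C,\qquad \E K\le C,\qquad \E\int\|\delta\|^2d\pi\le C/n .
\]

By Lemma \ref{lem:paths}(b), the matrix $\nu^{-1}\mb U\t\mb Z\mb U$ has mean $f(\mb\Lambda)=\mb I+O(1/n)$, and its entries have variance $O(1/n)$. The compound Poisson sum $\nu^{-1}\mb U\t\mb U$ has mean $\mb I$, and its entries also have variance $O(1/n)$. So with probability $1-O(1/n)$, every vector $\mb x=\nu^{-1/2}\mb Ua$ with $\|a\|=1$ satisfies $\|\mb x\|^2\le2$ and
\[
\tfrac34\le\mb x\t\mb Z\mb x\le\|\mb Z\|_F\|\mb V\t\mb x\|^2+\tfrac14\|\mb x\|^2 .
\]
Then $\|\mb V\t\mb x\|^2\ge1/(4\|\mb Z\|_F)$. It follows that $\|\mb Ha\|^2\ge\sigma^2\|a\|^2/(4\|\mb Z\|_F)$ for all $a$. Markov's inequality, applied to the three expectations above, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:heldout}]
All expectations are conditional on $\mathcal F$. On $\mathcal E_B$ we have $\|\mb H\|\le C$, because $u$ is bounded and $N\le n$.

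\medskip\noindent\emph{Part (i).}
Given all labels, the variables $y_{ij}$ and the edges inside $S_1$ are independent. Uniformly in the labels,
\[
\sum_j\E\|y_{ij}\|\le M\sqrt{NK/\nu}=:m_1\le C,\qquad \sum_j\E\|y_{ij}\|^2\le MK/\Delta=:m_2\le C .
\]
Using $\bar R=\mb Hu+\delta$ and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E\hat{\mb\Sigma}&=\int\Big(\bar R(x)\bar R(x)\t-\frac1\nu\sum_jw(x,\xi_j)^2v_jv_j\t\Big)\pi(dx)=\mb H\mb H\t+O(n^{-1/2}),\\
\E\hat{\mb\Psi}&=\iint w(x,x')\bar R(x)\bar R(x')\t\,\pi(dx)\pi(dx')=\mb H\mb\Lambda\mb H\t+O(n^{-1/2}).
\end{align*}
The matrix $\hat{\mb\Sigma}$ is an average of $n_1$ i.i.d.\ terms, each with second moment at most
\[
\E\Big(\sum_{j\ne j'}\|y_{ij}\|\|y_{ij'}\|\Big)^2\le m_1^4+4m_1^2m_2+2m_2^2 .
\]
So its variance is $O(1/n)$.

For $\hat{\mb\Psi}$, put $\mb\Psi_{ii'}=\alpha^{-1}\mb A_{ii'}R_iR_{i'}\t$. Given the labels, $\E\|R_i\|^2\le m_1^2+m_2$. Hence $\E\|\mb\Psi_{ii'}\|_F^2\le C/\alpha$, and $\E\|\mb\Psi_{ii'}\|_F\|\mb\Psi_{ii''}\|_F\le C$ for distinct $i,i',i''$. Terms with disjoint index sets are independent. The variance of $\hat{\mb\Psi}$ is therefore at most $Cn_1^{-4}(n_1^2/\alpha+n_1^3)\le C/n$.

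\medskip\noindent\emph{Part (ii): the matrix $\mb L$.}
Write $\approx$ for equality up to a matrix of norm $O(n^{-1/2})$. By (i), with probability at least $1-\gamma/2$ we have $\hat{\mb\Sigma}\approx\mb H\mb H\t$ and $\hat{\mb\Psi}\approx\mb H\mb\Lambda\mb H\t$. We work on this event, which does not involve $S_2$.

The matrix $\mb H\mb H\t$ has rank $d$, and its nonzero eigenvalues are at least $B^{-2}$. By Weyl's inequality, exactly $d$ eigenvalues of $\hat{\mb\Sigma}$ exceed $n^{-1/4}$, and $\|\mb G\|\le C$. From $\mb G\hat{\mb\Sigma}\mb G\t=\mb I$ we get $(\mb G\mb H)(\mb G\mb H)\t\approx\mb I$. The polar decomposition gives an orthogonal $\mb O$ with $\mb G\mb H\approx\mb O$. Therefore
\[
\hat{\mb O}\hat{\mb\Lambda}\hat{\mb O}\t\approx\mb O\mb\Lambda\mb O\t .
\]
In particular $\hat{\mb\Lambda}$ has signature $(p,q)$, and its diagonal entries have modulus at least $\lambda_*/2$.

Suppose a function $\psi$ has Lipschitz constant $c$ on the union of the spectra of symmetric matrices $\mb M$ and $\mb M'$. Expanding in the two eigenbases shows that $\|\psi(\mb M)-\psi(\mb M')\|_F\le c\|\mb M-\mb M'\|_F$. Apply this to $\psi(x)=|x|^{1/2}$ and to $\psi(x)=\mathrm{sign}(x)$. With $\mb Q=\hat{\mb O}\t\mb O$, we obtain
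\[
|\hat{\mb\Lambda}|^{1/2}\mb Q\approx\mb Q|\mb\Lambda|^{1/2},\qquad \ipq\mb Q\approx\mb Q\ipq .
\]
The second relation says that the off-diagonal blocks of the orthogonal matrix $\mb Q$ are $O(n^{-1/2})$. The polar factors of its diagonal blocks then form a block-orthogonal $\mb W$ with $\mb Q\approx\mb W$. So $\mb L\mb H\approx|\hat{\mb\Lambda}|^{1/2}\mb Q\approx\mb W|\mb\Lambda|^{1/2}$, and
\begin{equation}\label{eq:frame}
\|\mb L\|\le C,\qquad \int\|\mb L\bar R(x)-\mb WX(x)\|^2\,\pi(dx)\le C/n .
\end{equation}

\medskip\noindent\emph{Part (ii): the function $\hat\varphi$.}
Condition also on the labels and edges inside $S_0\cup S_1$. This fixes $\mb L$ and $\mb W$, and the $n_1$ terms of $\hat\varphi(t)$ are i.i.d. Since $\mb V\t\mb V=\mb I$, we have $\sum_j(t\t\mb Lv_j)^2\le C\|t\|^2$. Given $\xi_i=x$, the factors of the $i$th term are independent. So its second absolute moment is
\[
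\prod_j\Big(1+\frac{w(x,\xi_j)(t\t\mb Lv_j)^2}{\Delta}\Big)\le\exp\Big(\frac{C\|t\|^2}{n\alpha}\Big),
\]
and its mean is $\prod_j(1+\ii\theta_j)$, where $\theta_j=\nu^{-1/2}w(x,\xi_j)\,t\t\mb Lv_j$. Here $\sum_j\theta_j=t\t\mb L\bar R(x)$ and $\Theta:=\sum_j\theta_j^2\le C\|t\|^2/n$.

For real $\theta$ we have $|1+\ii\theta-e^{\ii\theta}|\le\theta^2/2$ and $|1+\ii\theta|\le e^{\theta^2/2}$. Replacing the factors one at a time gives
\[
\Big|\prod_j(1+\ii\theta_j)-e^{\ii t\t\mb WX(x)}\Big|\le\tfrac12\Theta e^{\Theta/2}+\|t\|\,\|\mb L\bar R(x)-\mb WX(x)\| .
\]
The square of the first term on the right is at most $\Theta e^{2\Theta}$. Adding the variance and the squared bias, and using \eqref{eq:frame} and $\alpha\le1$, we conclude that
\[
\E\big|\hat\varphi(t)-\varphi(\mb W\t t)\big|^2\le\frac Cn(1+\|t\|^2)\exp\Big(\frac{C\|t\|^2}{n\alpha}\Big).
\]
Integrating against $\eta_d$ and applying Markov's inequality at level $\gamma/2$ gives \eqref{eq:one}.
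\end{proof}

\end{document}
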